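# Understanding Logit Ensembles with Many Classes: Sharp Bounds for Exchangeable Log-Concave Members

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval-augmented classifiers average logits, and one confident mistake can overturn an average. Standard guarantees for such ensembles depend on margins, on confusion patterns, or on the number of classes. We remove these dependences when the $n$ member logit vectors are exchangeable and jointly log-concave. Given that their average is wrong, the number of wrong members stochastically dominates the number of empty bins when $n-1$ balls are thrown into $n$ bins, and equality can occur. If the members are also independent with error $\varepsilon\le 1/e$, their average has error at most $(e\varepsilon\log(1/\varepsilon))^{n-1}$. The base and the threshold $1/e$ are both optimal. These bounds hold for the probability of leaving any open or closed convex set, in any dimension. They apply, conditionally on the test input and the retrieval queries and thresholds, to linear caches retrieved from log-concave or von Mises–Fisher clusters. Without exchangeability they fail, even for independent Gaussian members with a common mean.

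## 1. Introduction

A contrastive vision-language model can be adapted to a new task by retrieving a few images per class and adding their similarity scores to the zero-shot logits. Ming and Li (2024) found that this logit ensemble is essential to the success of the method. They bounded its error by the probability that the zero-shot model and the cache both fail, plus terms for outliers and for overlapping confusions. Their bound on the excess cross-entropy has a sampling term of order $\sqrt{(C/K)\log C}$, for $C$ classes and $K$ retrieved samples per class. In their experiments, however, $K\le16$ and $C$ is as large as 200.

This leaves a basic question: ***when is the error of a logit average controlled by the errors of its members alone, whatever the number of classes?*** For voting the answer is immediate, because a wrong vote requires half of the members to be wrong. A wrong logit average requires only one wrong member.

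We answer the question for exchangeable log-concave members. Such members arise in retrieval because a $K$-shot linear ensemble is the average of $K$ one-shot ensembles. Our approach is to condition on the average. This fixes a class that defeats the true label, so no union bound over classes is needed. What remains is a geometric problem: how few coordinates of an exchangeable log-concave vector can exceed their own average? We show that the uniform distribution on a simplex is the worst case.

The contributions are the following.

- We find the exact worst-case distribution of the number of wrong members behind an ensemble error (**Theorem 4.1**).
- For independent members, we obtain a dimension-free exponential bound with the optimal base and threshold (**Theorem 4.2**).
- For two members that rarely err, where the first theorem is uninformative, we prove a separate bound whose leading constant is optimal within a factor of two (**Theorem 4.3**).
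- We apply these results to top-$K$ retrieval (**Corollary 4.4**) and show that exchangeability cannot be dropped (**Proposition 3.1**).

## 2. Retrieval-Augmented Adaptation as an Average

### 2.1 Preliminaries

Let $z\in\mathbb R^d$ be the feature of a test image with label $y\in[C]$. Let $\mathbf T\in\mathbb R^{d\times C}$ contain the text embeddings, so that the zero-shot logit is $\mathbf T^\top z$. We count ties as errors. A logit vector is therefore correct exactly when it lies in the open convex cone
$$\Omega_y=\{x\in\mathbb R^C: x_y>x_c\text{ for all }c\ne y\}.$$

A distribution is *log-concave* if it has a log-concave density on the affine hull of its support. Examples include Gaussians, exponentials, point masses and uniform distributions on convex bodies.

### 2.2 Building the Cache by Retrieval

Class $c$ has a query $q_c$, which may be a text embedding or the feature of a seed image. It also has a pool of more than $K$ independent candidates from a distribution $\mathcal D_c$. The pools are independent of one another and of the queries and test example. We assume that the scores $\langle q_c,\cdot\rangle$ have no ties almost surely.

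The $K$ candidates with the highest scores are retrieved and listed in random order as $k_{c,1},\dots,k_{c,K}$. Let $\tau_c$ be the next highest score.

### 2.3 Adaptation with Retrieved Samples

We use the linear cache of Ming and Li (2024, Section 4.1). For fixed weights $\alpha,\gamma$, the ensemble logit is
$$f^{\rm EN}=\frac1K\sum_{i=1}^K \mathbf Q_i^\top z,\qquad \mathbf Q_i=\alpha\mathbf T+\gamma\,[k_{1,i},\dots,k_{C,i}].$$
We call $\mathbf Q_i^\top z$ the $i$-th *one-shot ensemble*. It combines the zero-shot model with one randomly chosen retrieved sample per class.

## 3. A Finer-Grained Look at Logit Ensembles

Throughout, logarithms are natural and
$$\rho(\varepsilon)=e\,\varepsilon\log(1/\varepsilon).$$
This function increases from $0$ to $1$ on $[0,1/e]$.

**Independence is not enough.** Suppose that a wrong class beats the true class by $2/\varepsilon$ with probability $\varepsilon$, and otherwise loses by $1$. Each member has error $\varepsilon$, but the error of an average of independent copies tends to one. Some assumption on the shape of the distribution is needed.

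**The classical argument pays for every class.** Let $Y_1,\dots,Y_n$ be i.i.d. with a log-concave density on $\mathbb R$ and $\Pr(Y_1\ge0)\le\varepsilon\le1/e$. The function $t\mapsto-\log\Pr(Y_1\ge t)$ is convex and maps each $Y_i$ to a standard exponential variable. The inequalities of Jensen and Chernoff then give $\Pr(\bar Y\ge0)\le\rho(\varepsilon)^n$.

A union bound yields ensemble error at most $(C-1)\rho(\varepsilon)^n$. For fixed $\varepsilon$ this is vacuous until $n$ is of order $\log C$. It gives nothing for success criteria defined by infinitely many linear constraints, such as a bound on the population risk.

**For unlike members, many classes can defeat averaging.**

**Proposition 3.1.** *Let $0<\varepsilon<1/2$ and $\eta>0$. For sufficiently many classes, each of the following occurs for independent Gaussian logit vectors with common mean $(1,0,\dots,0)$ and true label $1$.*

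1. *There are finitely many members, each with error at most $\varepsilon$, whose average has error at least $1-\eta$.*
2. *For any prescribed positive weights, there are two members with errors within $\eta$ of $\varepsilon$ whose ensemble has error at least $2\varepsilon-\varepsilon^2-\eta$.*

In the second example the ensemble fails essentially whenever either member fails. An analysis that treats the zero-shot model and the cache as the two members thus needs further information, such as the confusion term of Ming and Li. We use the decomposition of Section 2.3 instead, whose members are exchangeable.

## 4. Theoretical Understanding

All proofs are in Appendix A.

### 4.1 Problem Setup

Let $n\ge2$, and let $X_1,\dots,X_n$ be random vectors in a Euclidean space of any finite dimension. Let $\Omega$ be an open or closed convex set. A vector *errs* if it lies outside $\Omega$. Write
$$\bar X=\frac1n\sum_{i=1}^nX_i,\qquad W=\#\{i:X_i\notin\Omega\}.$$

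**Assumption E.** The joint law of $(X_1,\dots,X_n)$ is log-concave and invariant under permutations of the members.

The members may be dependent, and so may the coordinates within a member. We assume no central symmetry, margin or variance bound.

Let $B_n$ be the number of empty bins when $n-1$ balls are thrown independently and uniformly into $n$ bins.

### 4.2 Main Results

**Theorem 4.1 (Ensemble errors are shared errors).** *Under Assumption E, for every $j$,*
$$\Pr(\bar X\notin\Omega,\ W\ge j)\ \ge\ \Pr(\bar X\notin\Omega)\,\Pr(B_n\ge j).\tag{1}$$
*Consequently, for $1\le k<n$,*
$$\Pr(\bar X\notin\Omega)\ \le\ \Big(\frac n{n-k}\Big)^{n-1}\Pr(X_1,\dots,X_k\text{ all err}).\tag{2}$$
*For each $n$, one two-class example attains equality for all $j$ and $k$.*

**Interpretations:** Since $B_n$ concentrates near $n/e$, an error of a large ensemble is typically shared by at least about 37% of its members. Taking $k=1$ shows that averaging never multiplies the error by more than $e$. Taking $k=2$ and $n\ge3$ gives
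$$\Pr(\text{the ensemble errs})\le 9\,\Pr(\text{two given members both err}).$$
Both (1) and (2) are linear in the joint law. They therefore remain valid when Assumption E holds only after conditioning, for example on the test input.

**Theorem 4.2 (Optimal rate for independent members).** *Let $\delta_n(\varepsilon)$ be the supremum of $\Pr(\bar X\notin\Omega)$ over all dimensions, all open or closed convex $\Omega$, and all i.i.d. log-concave members with error at most $\varepsilon$. For $0<\varepsilon\le1/e$,*
$$\frac{\varepsilon}{\sqrt n}\,\rho(\varepsilon)^{n-1}\ \le\ \delta_n(\varepsilon)\ \le\ \rho(\varepsilon)^{n-1}.$$
*For $\varepsilon>1/e$, we have $\delta_n(\varepsilon)\to1$. Two classes suffice for the lower bounds.*

**Interpretations:** The worst-case exponential rate with arbitrarily many classes equals the rate with two. The bounds are useful for small ensembles. With $\varepsilon=0.1$ and $n=16$, inequality (2) at $k=9$ gives error below $2.5\times10^{-4}$ for every $C$.

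The set $\Omega$ is not enlarged. For instance, for any norm and any $t$ with $\Pr(\|X_1\|>t)\le\varepsilon\le1/e$, we get $\Pr(\|\bar X\|>t)\le\rho(\varepsilon)^{n-1}$ at the same level $t$.

For $n=2$, Theorem 4.1 says only that some member must err. A different argument gives more.

**Theorem 4.3 (Two members).** *Let $n=2$ and suppose Assumption E holds. Put $p_{\rm any}=\Pr(W\ge1)$ and $p_{\rm both}=\Pr(W=2)$. If $p_{\rm any}<1/4$, then*
$$\Pr(\bar X\notin\Omega)\le p_{\rm both}+4\sqrt{p_{\rm any}\,p_{\rm both}}.$$
*The constant $4$ cannot be replaced by a number below $2$.*

**Interpretations:** Two i.i.d. log-concave members with error $\varepsilon\le1/8$ have ensemble error at most $\varepsilon^2+4\sqrt2\,\varepsilon^{3/2}$. By Proposition 3.1, two unlike Gaussian members can have ensemble error close to $2\varepsilon$.

We now return to Section 2. Let $\Theta$ consist of the test example, the queries and the thresholds. Let $\varepsilon(\Theta)$ be the conditional error of a one-shot ensemble.

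**Corollary 4.4 (Retrieval-augmented ensembles).** *Let $K\ge2$. Suppose each $\mathcal D_c$ is log-concave, or is von Mises–Fisher on the unit sphere of $\mathbb R^d$ with $d\ge5$. For $1\le k<K$ and $0<\varepsilon\le1/e$, the 0–1 risk, averaged over retrieval, satisfies*
$$\mathcal R_{0\text{-}1}(f^{\rm EN})\le\Big(\frac K{K-k}\Big)^{K-1}\mathbb E\big[\varepsilon(\Theta)^k\big],$$
$$\mathcal R_{0\text{-}1}(f^{\rm EN})\le\Pr\big(\varepsilon(\Theta)>\varepsilon\big)+\rho(\varepsilon)^{K-1}.$$
*Suppose further that all $\mathcal D_c$ are log-concave, and condition on the queries and thresholds. If the population cross-entropy risk of the head $\mathbf Q_1$ exceeds $r$ with probability at most $\varepsilon$, then that of $\frac1K\sum_i\mathbf Q_i$ exceeds $r$ with probability at most $\rho(\varepsilon)^{K-1}$.*

**Interpretations:** The number of classes, the modality gap and the retrieval method enter these bounds only through the one-shot error.

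## 5. Discussion of Design Choices

**Larger members.** The one-shot error may exceed $1/e$. Averages of disjoint blocks of $b$ members again satisfy Assumption E, so the theorems also bound the $nb$-shot error in terms of the $b$-shot error.

**Unequal weights.** Give $n$ i.i.d. log-concave members with error at most $\varepsilon\le1/e$ weights in $[0,1/k]$ that sum to one, where $k\ge2$ is an integer. By Carathéodory's theorem, the weighted average is a convex combination of at most $n$ plain averages of $k$ members. Its error is therefore at most $n\rho(\varepsilon)^{k-1}$.

**What remains open.** For fixed $n$ and $\varepsilon\to0$, we prove $\delta_n(\varepsilon)=O(\varepsilon^{n-1})$ by (2), and $\delta_2(\varepsilon)=O(\varepsilon^{3/2})$. Our lower bound has order $\varepsilon^n\log^{n-1}(1/\varepsilon)$, and we do not close this gap. Corollary 4.4 does not cover exponentially scaled or fine-tuned caches.

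## 6. Related Works

**Logit ensembles for vision-language models.** The cache ensemble is due to Zhang et al. (2022). Ming and Li (2024) analyzed it for retrieved samples, and their use of the joint failure probability prompted this work. Our assumptions and our decomposition differ from theirs. Li et al. (2026) study the choice of weight between text and image prototypes.

**Theoretical understanding of ensembles.** Masegosa et al. (2020) bound the error of a majority vote by four times the joint error of two random members. Inequality (2) is a counterpart for logit averaging, with optimal constants at every order $k<n$. Mattei and Garreau (2023) prove that ensembles improve monotonically under convex losses, and treat classification error asymptotically through large deviations. Razafindralambo et al. (2026) compare aggregation rules by log-likelihood.

**Inequalities for log-concave distributions.** Proschan (1965) and Olkin and Tong (1988) show that averaging does not decrease the probability of a symmetric convex set under a symmetric log-concave law. These results give no rate. Borell's (1974) lemma gives dimension-free exponential tails, but it dilates the set. The one-dimensional argument of Section 3 is classical in reliability theory (Barlow and Proschan, 1975).

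The constant $1/e$ comes from Grünbaum's (1960) inequality, which Caplin and Nalebuff (1991) applied to voting. After conditioning on the average, that inequality gives the case $k=1$ of (2). Lemma A.2 strengthens its permutation-symmetric case from the expected number of positive coordinates to their whole distribution. We are not aware of an earlier form of this lemma.

## 7. Conclusion

For exchangeable log-concave members, the error of a logit average is controlled by the joint errors of its members, with exact constants and no dependence on the number of classes. For independent members this gives the optimal exponential rate. Both conclusions follow from an extremal property of the simplex and hold for all open or closed convex success criteria.

# Appendix

## A. Theoretical Understanding

The published results we use are stated in Section A.3.

### A.1 Definitions

Let $H=\{x\in\mathbb R^n:\sum_ix_i=0\}$, equipped with the Lebesgue measure of any $n-1$ of its coordinates. In the same normalization, the simplex $\{x\in\mathbb R_+^j:\sum_ix_i=s\}$ has volume $s^{j-1}/(j-1)!$. Let $U_j$ be uniform on this simplex for $s=1$.

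Write $x'\prec x$ if $x'$ is a convex combination of permutations of $x$. A function $p$ is *Schur-concave* if $x'\prec x$ implies $p(x')\ge p(x)$. Such functions are permutation invariant, and every permutation-invariant log-concave function is Schur-concave. We use two facts.

**(M1)** If $x,x'\in H$ and each $x_i'$ lies between $0$ and $x_i$, then $x'\prec x$.

By the Hardy–Littlewood–Pólya criterion, it suffices to check $\sum\psi(x_i')\le\sum\psi(x_i)$ for convex $\psi$. Subtracting a supporting line at $0$ changes both sides equally. After this subtraction the inequality holds term by term.

**(M2)** Replacing a block of coordinates by a convex combination of that block and its constant average vector gives a vector $x'\prec x$.

This holds because the constant vector is the average of all permutations of the block.

### A.2 Main Results and Analysis

**Lemma A.1 (The simplex).** *If $Z$ is uniform on $\Delta=\{x\in H:\min_ix_i\ge-1\}$, then $\#\{i:Z_i\ge0\}$ has the law of $B_n$.*

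*Proof.* This is the classical formula for uniform spacings. Requiring $x_i\ge0$ for all $i\in I$ leaves a copy of $\Delta$ scaled by $1-|I|/n$. The event thus has probability $(1-|I|/n)^{n-1}$, which is also the probability that all bins in $I$ are empty. Inclusion–exclusion completes the proof. ∎

**Lemma A.2 (The simplex is extremal).** *Let $Z$ have a Schur-concave density $p$ on $H$, and let $V=\#\{i:Z_i\ge0\}$. Then $\Pr(V=j)/\Pr(B_n=j)$ is nondecreasing for $1\le j\le n-1$. In particular, $\Pr(V\ge j)\ge\Pr(B_n\ge j)$ for every $j$.*

*Proof.* Both variables take values in $\{1,\dots,n-1\}$ almost surely. Let $w_j$ be the probability that exactly the first $j$ coordinates of $Z$ are positive, so that $\Pr(V=j)=\binom njw_j$. Let $w_j^\Delta>0$ be the same quantity for the uniform law on $\Delta$.

Fix $1\le j\le n-2$ and put $m=n-j-1$. We will find a number $\kappa$, depending only on $n$ and $j$, such that
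$$w_j\le\kappa\,w_{j+1}\qquad\text{and}\qquad w_j^\Delta=\kappa\,w_{j+1}^\Delta.\tag{3}$$

*Step 1: removing the smallest negative coordinate.* For $y\in(0,\infty)^m$, write $s=\sum_iy_i$ and $y_*=\min_iy_i$, and define
$$h(y)=\mathbb E\,p(sU_{j+1},-y).$$
The function $h$ is symmetric, and by (M1) it is nonincreasing in each coordinate. Integrating over the positive coordinates first gives
$$w_{j+1}=\frac1{j!}\int h(y)\,s^j\,dy.\tag{4}$$

The event defining $w_j$ has $m+1$ negative coordinates. Call the one closest to zero $-u$ and the others $-y$. By symmetry,
$$w_j=(m+1)\int\!\!\int_0^{y_*}\frac{(s+u)^{j-1}}{(j-1)!}\,\mathbb E\,p\big((s+u)U_j,-u,-y\big)\,du\,dy.$$
We claim that
$$\mathbb E\,p\big((s+u)U_j,-u,-y\big)\ \le\ \mathbb E\,p(sU_j,0,-y)\ \le\ h(y).\tag{5}$$
The first inequality is (M1). For the second, project $U_{j+1}$ radially from the center of its simplex to the boundary. The image is uniform on a uniformly chosen facet, so it is a random permutation of $(U_j,0)$. By (M2), moving back toward the center cannot decrease $p$. This proves (5).

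Integrating over $u$ now yields
$$w_j\le\frac{m+1}{j!}\int h(y)\,s^j\,g(y)\,dy,\qquad g(y)=\Big(1+\frac{y_*}{s}\Big)^j-1.\tag{6}$$
For the uniform law on $\Delta$, all three expressions in (5) equal the same constant times $\mathbf 1\{\max_iy_i\le1\}$. In that case (6) is an equality.

*Step 2: a correlation inequality.* If $m=1$, then $g$ is constant and (3) follows. Let $m\ge2$. By symmetry, it suffices to compare the integrals in (4) and (6) over $y_1>\dots>y_m$. Substitute
$$y=r\,\hat y(v),\qquad \hat y(v)=(1,\ v_1,\ v_1v_2,\ \dots,\ v_1\cdots v_{m-1}),$$
with $r>0$ and $v\in(0,1)^{m-1}$. The Jacobian is $r^{m-1}\prod_iv_i^{m-1-i}$. Let $\sigma(v)$ be the sum of the entries of $\hat y(v)$. Define a probability measure and a function by
$$\nu(dv)\propto\sigma(v)^j\prod_iv_i^{m-1-i}\,dv,\qquad R(v)=\int_0^\infty h(r\hat y(v))\,r^{m+j-1}\,dr.$$
Up to a common positive factor, the integrals in (4) and (6) are $\mathbb E_\nu R$ and $\mathbb E_\nu[Rg]$. Three properties hold.

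- The function $R$ is nonincreasing in each $v_i$, because $h$ is nonincreasing.
- The function $g$ is bounded and nondecreasing in each $v_i$, because $s/y_*=1+\sum_{l=1}^{m-1}(v_l\cdots v_{m-1})^{-1}$.
- The log-density of $\nu$ has nonnegative mixed partial derivatives. Indeed, for $i<l$ we can write $\sigma=a+v_i(b+cv_l)$ with $a,b,c>0$ not involving $v_i$ or $v_l$. Then $\partial_i\partial_l\log\sigma=ac/\sigma^2\ge0$.

Lemma A.5 gives $\mathbb E_\nu[Rg]\le\mathbb E_\nu R\cdot\mathbb E_\nu g$. For the uniform law on $\Delta$, the function $R$ is constant and equality holds. This proves (3) with $\kappa=(m+1)\mathbb E_\nu g$.

By (3) and Lemma A.1, the ratio in the statement is nondecreasing. The difference $\Pr(V=j)-\Pr(B_n=j)$ therefore changes sign at most once, from negative to positive. Since it sums to zero, all its upper tail sums are nonnegative. ∎

**Proof of Theorem 4.1.** The affine hull of the support of $(X_1,\dots,X_n)$ is permutation invariant. Its log-concave density can be chosen invariant, by taking the minimum over permutations. For almost every value $x$ of $\bar X$, the conditional law given $\bar X=x$ is obtained by restricting this density to an affine subspace and normalizing. It is therefore exchangeable and log-concave.

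Fix such an $x\notin\Omega$. Since $\Omega$ is convex and either open or closed, there is a linear functional $\varphi$ with $\varphi<\varphi(x)$ on $\Omega$. Under the conditional law, put $Z_i=\varphi(X_i-x)$. The vector $Z$ lies in $H$, is exchangeable, and is log-concave by Lemma A.4. Moreover, $Z_i\ge0$ implies that $X_i$ errs.

The affine hull of the support of $Z$ is permutation invariant, so it contains $0$. If it contains a nonzero vector, subtracting a suitable transposition of that vector shows that it contains some $e_i-e_l$, and hence all of $H$. There are thus two cases. Either $Z=0$ and $W=n$, or $Z$ has a Schur-concave density on $H$ and Lemma A.2 applies. In both cases,
$$\Pr(W\ge j\mid\bar X=x)\ge\Pr(B_n\ge j).$$
Integrating over $x\notin\Omega$ proves (1).

The function $w\mapsto\binom wk$ is nonnegative and nondecreasing on the nonnegative integers. Exchangeability and (1) give
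$$\binom nk\Pr(X_1,\dots,X_k\text{ all err})=\mathbb E\binom Wk\ge\Pr(\bar X\notin\Omega)\,\mathbb E\binom{B_n}k.$$
Since $\mathbb E\binom{B_n}k=\binom nk(1-k/n)^{n-1}$, this proves (2).

For equality, take two classes. Let the wrong logit minus the true logit of member $i$ be $Z_i$, with $Z$ uniform on $\Delta$. The average is a tie and so errs, while $W$ has the law of $B_n$. ∎

**Remarks:** Adding a small positive constant to each $Z_i$ approaches equality without ties. For $k=2$, the logarithm of the constant in (2) is $2(n-1)\operatorname{artanh}\frac1{n-1}$, which decreases from $\log9$ at $n=3$.

**Proof of Theorem 4.2.** Put $L=\log(1/\varepsilon)\ge1$. For each integer $1\le r\le n-1$, inequality (2) with $k=n-r$ gives
$$\Pr(\bar X\notin\Omega)\le\varepsilon^ne^{F(r)},\qquad F(r)=Lr+(n-1)\log(n/r).$$
Let $r_0=(n-1)/L$ and $M=L+(n-1)(1+\log L)$. We have $F(r_0)\le M$ because $(n-1)\log\frac n{n-1}\le1\le L$. We have $F(r_0+1)\le M$ because $r_0+1\ge n/L$. By convexity, $F(\lceil r_0\rceil)\le M$. Since $1\le\lceil r_0\rceil\le n-1$ and $\varepsilon^ne^M=\rho(\varepsilon)^{n-1}$, the upper bound follows.

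For the lower bound, let the true logit be $L$ and the wrong logit be standard exponential. Each member has error $\varepsilon$. The average has error
$$e^{-nL}\sum_{i=0}^{n-1}\frac{(nL)^i}{i!}\ \ge\ \varepsilon^nL^{n-1}\frac{n^n}{n!}\ \ge\ \frac\varepsilon{\sqrt n}\,\rho(\varepsilon)^{n-1},$$
where we used $n!\le e\sqrt n\,(n/e)^n$. If $\varepsilon>1/e$, then $L<1$, and the error in this example tends to one by the law of large numbers. ∎

For two members we need a planar estimate.

**Lemma A.3.** *Let $(S,Z)$ have a log-concave density on $\mathbb R^2$ that is even in $Z$ and positive near the origin. Put*
$$a=\Pr(S\ge-|Z|),\qquad b=\Pr(S\ge0),\qquad c=\Pr(S\ge|Z|).$$
*If $a\le1/2$, then $b\le c+\sqrt{8ac}$.*

*Proof.* All three events are cones. By Lemma A.6, we may replace the law by the uniform law on a convex body $D$ that contains the origin $O$ in its interior and is symmetric about the horizontal axis. Scale $D$ so that its upper half has area one. Then $c$, $b$ and $a$ are its areas between angle $0$ and angles $45^\circ$, $90^\circ$ and $135^\circ$.

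Let $(r,r)$, $P=(0,h)$ and $Q=(-q,q)$ be the boundary points on these three rays. By symmetry, $(r,0)\in D$. Inscribed triangles give
$$c\ge r^2/2,\qquad a\ge hq/2.$$

We claim that $q\ge h/2$, and may assume $q<h$. The part of $D$ between $135^\circ$ and $180^\circ$ lies on or below the line $PQ$, since otherwise $Q$ would be an interior point. This line meets the horizontal axis at $-hq/(h-q)$. Hence
$$1-a\le\frac{hq}2\cdot\frac q{h-q}\le\frac{aq}{h-q},$$
which gives $q\ge(1-a)h\ge h/2$. It follows that $h^2\le4a$ and that the line $QP$ has slope at most one.

Now take $(s,z)\in D$ with $0<s\le z$. Symmetry and convexity give $(s,s)\in D$, so $s\le r$. The point lies on or below the line $QP$, since otherwise $P$ would be interior. Thus $s\le z\le h+s$. The area of all such points is
$$b-c\le hr\le\sqrt{4a}\,\sqrt{2c}.\qquad∎$$

**Proof of Theorem 4.3.**

*Step 1: regularization.* An open convex set is an increasing union of closed convex sets, so we may assume that $\Omega$ is closed. Restrict to the affine hull of the support of $X_1$ and identify it with $\mathbb R^d$. The case $d=0$ is trivial.

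Add independent Gaussian noise with covariance $\eta I$ to each member. As $\eta\to0$, the probabilities $p_{\rm any}$ and $p_{\rm both}$ converge, because each member has a density and $\partial\Omega$ is null. The lower limit of the ensemble error is at least its original value, because $\Omega^c$ is open.

We may therefore assume that $(\bar X,(X_1-X_2)/2)$ has a continuous, positive, log-concave density $p(x,w)$ that is even in $w$. The members are $x\pm w$. Let $I_{\rm any}$ and $I_{\rm both}$ indicate that at least one of them errs and that both err.

*Step 2: localization.* Suppose that the inequality fails. Choose $a'\in(p_{\rm any},1/4]$ and $c'>p_{\rm both}$ such that
$$\Pr(\bar X\notin\Omega)-p_{\rm both}>4\sqrt{a'c'}.$$
Consider the functions
$$g_1(x)=\int p(x,w)\Big[\mathbf 1\{x\notin\Omega\}-I_{\rm both}-4\sqrt{a'c'}\Big]dw,$$
$$g_2(x)=\int p(x,w)\Big[2-\frac{I_{\rm any}}{a'}-\frac{I_{\rm both}}{c'}\Big]dw.$$
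Both have positive integrals. Both are lower semicontinuous: the set $\Omega^c$ is open, and the integrals of $p$, $pI_{\rm any}$ and $pI_{\rm both}$ over $w$ are continuous in $x$ by dominated convergence.

Lemma A.7 supplies a segment $x(t)$, $0\le t\le1$, and an affine weight $\ell$. Let $\nu$ be the probability law on $(t,w)$ with density proportional to $\ell(t)^{d-1}p(x(t),w)$. It is log-concave and even in $w$. Let $a_\nu$, $b_\nu$ and $c_\nu$ be the $\nu$-probabilities that some member errs, that the average errs, and that both members err. Then
$$b_\nu-c_\nu>4\sqrt{a'c'},\qquad \frac{a_\nu}{a'}+\frac{c_\nu}{c'}<2.$$
The second inequality gives $a_\nu<1/2$ and $a_\nu c_\nu\le a'c'$. Therefore
$$b_\nu>c_\nu+4\sqrt{a_\nu c_\nu}.\tag{7}$$

*Step 3: reduction to the plane.* Since $b_\nu\le a_\nu<1$, the set $\{t:x(t)\in\Omega\}$ is a nonempty interval $[t_-,t_+]$. Let $c_+$ be the $\nu$-probability that both members err and $t>t_+$. Define $c_-$ in the same way for $t<t_-$.

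If $t_+<1$, take $t_1\in(t_+,1)$ and a linear functional with $\varphi<\varphi(x(t_1))$ on $\Omega$. Put
$$S=\varphi(x(t)-x(t_1)),\qquad Z=\varphi(w).$$
The variable $S$ is an affine function of $t$ that is negative at $t_+$ and zero at $t_1$. Hence $(S,Z)$ has a density of the kind required in Lemma A.3. The member $x(t)\pm w$ errs whenever $S\pm Z\ge0$, so in that lemma $a\le a_\nu$ and $c\le c_+$. Applying it and letting $t_1\downarrow t_+$ gives
$$\nu(t>t_+)\le c_++\sqrt{8a_\nu c_+}.$$
This is trivial if $t_+=1$, and the same bound holds at the other end with $c_-$. Adding the two bounds and using $c_++c_-\le c_\nu$ gives $b_\nu\le c_\nu+4\sqrt{a_\nu c_\nu}$. This contradicts (7).

*Sharpness.* Let $0<\beta\le\sigma\le1/8$. Take independent $S$ uniform on $[\beta-1,\beta]$ and $Z$ uniform on $[-\sigma,\sigma]$. With members $S\pm Z$ and $\Omega=(-\infty,0)$, the ensemble error is $\beta$, while
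$$p_{\rm any}=\beta+\sigma/2,\qquad p_{\rm both}=\beta^2/(2\sigma).$$
As $\beta/\sigma\to0$, the ratio $(\beta-p_{\rm both})/\sqrt{p_{\rm any}p_{\rm both}}$ tends to $2$. ∎

**Proof of Corollary 4.4.** Condition on the test example, the queries, the indices of the retrieved candidates, and the values of all other candidates. The retrieved features are then independent. Those of class $c$ have law $\mathcal D_c$ conditioned on the half-space $\{\langle q_c,\cdot\rangle>\tau_c\}$. This law depends only on the queries and thresholds, so it is also the conditional law given $\Theta$.

If $\mathcal D_c$ is log-concave, then so is $\langle k_{c,i},z\rangle$ given $\Theta$, by Lemma A.4.

Suppose instead that $\mathcal D_c$ has density proportional to $e^{\langle\mu_c,x\rangle}$ on the sphere. Project onto a three-dimensional subspace containing $\mu_c$, $q_c$ and $z$. The projected retrieved feature has density proportional to
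$$(1-\|w\|^2)^{(d-5)/2}\,e^{\langle\mu_c,w\rangle}\,\mathbf 1\{\|w\|<1,\ \langle q_c,w\rangle>\tau_c\}.$$
This is log-concave for $d\ge5$, so $\langle k_{c,i},z\rangle$ is again log-concave.

Given $\Theta$, the one-shot ensembles are thus i.i.d. and log-concave. Apply (2) and Theorem 4.2 with $\Omega=\Omega_y$, and average over $\Theta$.

For the last statement, the matrices $\mathbf Q_i$ are themselves conditionally i.i.d. and log-concave. The population cross-entropy is convex in the head, and it is lower semicontinuous by Fatou's lemma. Apply Theorem 4.2 to its sublevel set at $r$. ∎

**Proof of Proposition 3.1.** Fix $t>0$ and $0<\theta<1$. For $(g,v)\in\mathbb R\times\mathbb R^m$, let
$$F(g,v)=\max\Big\{\frac gt,\ \frac{(1-\theta)\|v\|_1}{m\sqrt{2/\pi}}\Big\}.$$
On $n$ such blocks, $\sum_iF(x_i)$ is the maximum of finitely many linear forms $\ell_c(x)$. Map $x$ to the logit vector $(1,(\ell_c(x))_c)$. Member $i$ is the image of the vector with an independent standard Gaussian $G_i$ in block $i$ and zeros elsewhere.

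These members are independent Gaussians with mean $(1,0,\dots,0)$. An ensemble with convex weights $\lambda_i$ errs exactly when $\sum_i\lambda_iF(G_i)\ge1$. As $m\to\infty$, the variable $F(G_i)$ converges in $L^1$ to $\max\{g_i/t,1-\theta\}$, where $g_i$ is standard normal. The error of each member thus tends to $\Pr(g_1\ge t)$.

For part 1, choose $t$ with $\Pr(g_1\ge t)=\varepsilon/2$. Since $\mathbb E\max\{g_1/t,1\}>1$, a small $\theta$ and a large $m$ give member error at most $\varepsilon$ and $\mathbb EF(G_1)>1$. The law of large numbers completes the argument as $n\to\infty$.

For part 2, choose $t$ with $\Pr(g_1\ge t)=\varepsilon$. Let $m\to\infty$ and then $\theta\to0$. The lower limit of the ensemble error is at least $\Pr(\max\{g_1,g_2\}>t)=2\varepsilon-\varepsilon^2$. ∎

### A.3 Auxiliary Lemmas

**Lemma A.4** (Prékopa, 1973; Borell, 1974). *Log-concave laws are closed under independent products, affine maps, and conditioning on convex sets of positive probability. Every log-concave density on $\mathbb R^d$ is bounded by $Ae^{-a\|x\|}$ for some $A,a>0$.*

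**Lemma A.5** (Continuous FKG inequality; Karlin and Rinott, 1980). *Let $\nu$ have a smooth positive density $f$ on an open box, with $\partial_i\partial_l\log f\ge0$ for all $i\ne l$. If $R\ge0$ is integrable and coordinatewise nonincreasing, and $g$ is bounded and coordinatewise nondecreasing, then $\mathbb E_\nu[Rg]\le\mathbb E_\nu R\cdot\mathbb E_\nu g$.*

**Lemma A.6** (Ball, 1988; for densities that are not even, see Brazitikos et al., 2014, Section 2.5). *Let $f$ be a log-concave density on $\mathbb R^2$ that is positive near the origin. The star body with radial function $\theta\mapsto\big(\int_0^\infty2rf(r\theta)\,dr\big)^{1/2}$ is convex.*

By polar coordinates, the area of this body inside any cone with apex at the origin equals the probability of that cone.

**Lemma A.7** (Localization; Lovász and Simonovits, 1993; Kannan et al., 1995). *Let $g_1,g_2$ be lower semicontinuous integrable functions on $\mathbb R^d$ with positive integrals. There are affine maps $x:[0,1]\to\mathbb R^d$ and $\ell:[0,1]\to[0,\infty)$ such that $\int_0^1\ell(t)^{d-1}g_i(x(t))\,dt>0$ for $i=1,2$.*
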